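# Which worlds make private sensor selection hard? A classification of all fixed world graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that monitor an agent should tell some of its behaviors apart while leaving others confusable. Phatak and Shell proved that choosing such sensors is PSPACE-complete when both the environment and the behaviors are inputs. We determine the complexity separately for every environment. For each fixed world graph and sensor budget, with behaviors given by deterministic automata, the problem is in AC⁰ or is complete for L, NL, coNP or PSPACE. The case depends on the cycles of the world and on two invariants that count indistinguishable walks, and it can be identified in polynomial time. PSPACE-completeness already holds in a world with one vertex, three edges and one sensor. It also holds in every connected floor plan of at least four rooms with one occupancy sensor per room, if two sensors may be selected. We then let the world range over any recursively enumerable class. Assuming FPT ≠ W[1], the problem is fixed-parameter tractable in the size of the world exactly when one of the invariants is bounded on the class.

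## I. Introduction

A monitoring system in a home, a ward or a warehouse has to learn enough about an occupant to be useful, without learning what the occupant wishes to keep private. Rahmani et al. [2] studied the first requirement by modelling the environment as a *world graph* and behaviors as regular sets of walks, called *itineraries*. Phatak and Shell [1] added the second. In their problem, MSSADDI, a small set of sensors must discriminate between some pairs of itineraries and conflate others. Their main theorem is that MSSADDI is PSPACE-complete.

The proof in [1] constructs a new world for each instance of automaton inclusion. A building, however, usually stays the same while the requirements placed on it change. The theorem does not say whether any particular building is hard.

For a concrete example, suppose that Ines lives in a flat with a hall, a kitchen, a bedroom and a study, each fitted with an occupancy sensor. If the sensors in the hall and the adjoining bedroom are off, she can pace between those rooms unobserved. An itinerary can depend on the number of paces, so one stream of observations can have arbitrarily many competing explanations. Her visits to the kitchen and the study can then spell out any binary string. We will see that these two abilities make the problem PSPACE-complete in her flat. Without the study, an observer who misses the pacing can only count kitchen visits, and the problem is coNP-complete. With two rooms it is solvable in logarithmic space.

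This paper turns the example into a classification. We consider families of walks that look alike and can continue to look alike. The invariant $\omega$ is the supremum of the sizes of families that can keep repeating some observation. The invariant $\rho$ is the same for families that can keep choosing between two observations. We prove the following.

- **Every fixed world (Theorem 1).** With the budget as part of the input, MSSADDI is PSPACE-complete if $\rho$ is infinite and coNP-complete if only $\omega$ is infinite. Otherwise it is NL-complete, L-complete or in AC⁰, according to the cycles of the world. The theorem also covers every fixed budget. Although there are exponentially many sensor selections, the case can be found in polynomial time.
- **Every recursively enumerable class of worlds (Theorem 2).** If $\omega\le K$ throughout the class, where $K\geq1$, inputs of size $n$ with world $G$ can be solved in time $g(|G|)\,n^{K+O(1)}$ for a computable $g$. If $\omega$ is unbounded, the problem is coW[1]-hard with parameter $|G|$.

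Section IV develops the method behind the upper bounds, Section V proves the first result, and Section VI proves the second. Section VII treats the smallest worlds, floor plans and the grids of [1]. It also classifies the problem for each fixed pattern of constraints (Theorem 3).

## II. Related works

Sensor selection with one itinerary to be discriminated from its complement is NP-complete [2]. For a given selection, conflation is language-based opacity in the sense of Lin [3]. Cassez et al. [4] proved PSPACE-completeness results for opacity under observation masks.

Balun and Masopust [5] studied restricted families of systems. Current-state opacity is PSPACE-complete for deterministic systems with two observable events and one unobservable event, and coNP-complete with one observable event. Their PSPACE-hardness proof uses the unobservable event to choose among deterministic automata, and Lemma 11 below adapts that idea. In all these results the system is part of the input. The same is true of the exponential lower bounds in [6]. Those bounds assume the exponential time hypothesis or its strong form, against which refutations were announced in 2026 (see [7]). We use neither hypothesis.

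The closest classification we know is that of Hunt, Rosenkrantz and Szymanski [8]. They compare a fixed regular language with a nondeterministically specified input language. The complexity depends on whether the fixed language is finite, infinite but bounded, or unbounded. That division reappears in Lemma 2. In our setting both languages vary and both are given deterministically. All nondeterminism must come from the fixed world, and the task is to determine how much of it an itinerary can exploit.

Several tools are borrowed. We use the ambiguity criterion of Weber and Seidl [10] and the argument of Ginsburg and Spanier [11] for bounded languages. Stearns and Hunt [9] showed that inclusion is polynomial for automata of fixed finite ambiguity. Our exponent depends on $\omega$, which can be much smaller than the ambiguity. To achieve this we combine forward and backward subset constructions, a device found in [12] and in two-way observers [13]. Lemma 1 resembles the projection lemma for partially commutative words [14]. The form of Theorem 2 is modelled on Grohe's theorem for homomorphism problems [15].

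## III. Problem statement and definitions

The first three definitions restate the model of [1], [2].

**Definition 1 (World graph).** A world graph $G$ consists of a finite directed multigraph $(V,E)$, a start vertex $v_0$, a finite set $S$ of sensors with pairwise disjoint event sets $Y_s$, and a labelling $\lambda$ that assigns a set of events to each edge.

We assume that every vertex is reachable from $v_0$. A *path* is a possibly empty sequence of consecutive edges, and a *walk* is a path from $v_0$. A path is *closed* if it ends where it starts. Simple cycles are identified with their edge sets.

**Definition 2 (Signature).** Under a selection $M\subseteq S$, the *reading* of an edge $e$ is $\lambda(e)\cap\bigcup_{s\in M}Y_s$. The edge is *silent* if its reading is empty and *visible* otherwise. Let $\Sigma_M$ be the set of nonempty readings. The *signature* $\beta_M(w)\in\Sigma_M^*$ of a path $w$ lists the readings of its visible edges in order.

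An *itinerary* $I$ is a deterministic finite automaton (DFA) over $E$, with state set $Q_I$, given by its transition table. We write $L_M(I)$ for the set of signatures of the walks that $I$ accepts.

**Definition 3 (Designation).** A *designation* is a mixed graph whose vertices carry itineraries. A selection $M$ satisfies it if:

- $L_M(I)\cap L_M(J)=\varnothing$ for every undirected edge $[I,J]$, called a *discrimination constraint*;
- $L_M(I)\subseteq L_M(J)$ for every arc $(I,J)$, called a *conflation constraint*.

A word in $L_M(I)\setminus L_M(J)$ is a *leak* of $(I,J)$.

> **Decision Problem: MSSADDI$(G,k)$**
>
> *Input:* A designation on the fixed world $G$.
>
> *Output:* Whether some $M\subseteq S$ with $|M|\le k$ satisfies it.

In the unrestricted problem MSSADDI, $G$ and $k$ are inputs too. Throughout, $n$ denotes the input size. Our invariants come from the next definition.

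**Definition 4 (Convoy).** An *$M$-convoy* of size $m$ is a tuple of $m$ walks with the same $M$-signature, none of which is a prefix of another. A word $x$ is a *refrain* of the convoy if, at the end vertex of each member, there is a closed path with signature $x$. The convoy is *persistent* if it has a nonempty refrain. It is *free* if it has refrains $x,y$ with $xy\ne yx$.

Let $\omega_k(G)$ be the supremum of the sizes of persistent $M$-convoys with $|M|\le k$, and let $\rho_k(G)$ be the same for free convoys. An empty supremum is $0$. We drop the subscript when $|M|$ is unrestricted. Clearly $\rho_k\le\omega_k$.

Very small selections already attain these values.

**Lemma 1.** $\omega_k=\omega_1$ for all $k\ge1$, and $\rho_k=\rho_2$ for all $k\ge2$.

*Proof.* For $M'\subseteq M$ we have $\beta_{M'}=\pi\circ\beta_M$, where the morphism $\pi$ removes the events of $M\setminus M'$ and erases readings that become empty. So an $M$-convoy with refrain $x$ is an $M'$-convoy with refrain $\pi(x)$.

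If $x$ is nonempty, let $M'$ consist of one sensor that contributes to its first letter. Then $\pi(x)$ is nonempty.

If $xy\ne yx$, let $\sigma\ne\tau$ be the letters at the first position where these two words differ. Choose $s\in M$ with $\sigma\cap Y_s\ne\tau\cap Y_s$. By symmetry assume $\sigma\cap Y_s\ne\varnothing$. Choose $t\in M$ with $\tau\cap Y_t\ne\varnothing$. Under $M'=\{s,t\}$, both letters survive, remain different, and follow the same prefix. Hence $\pi(x)\pi(y)\ne\pi(y)\pi(x)$. ∎

## IV. Signature automata with lookahead

In this section we fix a selection $M$ and an integer $K\ge1$.

A *$\sigma$-step* is a path consisting of zero or more silent edges followed by one edge with reading $\sigma\in\Sigma_M$. A walk is *tight* if it is a concatenation of zero or more steps. Every walk is a tight walk followed by a silent path. Of two distinct tight walks with the same signature, neither is a prefix of the other. Such walks therefore form a convoy, and they stay distinct however they are extended.

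We use the signature automata of [1] with their empty moves removed.

**Definition 5 (Signature automaton).** The signature automaton of $I$ is the nondeterministic finite automaton (NFA) with states $Q_I\times V$ that starts at the initial state of $I$ paired with $v_0$. It has a $\sigma$-transition from $(q,v)$ to $(q',v')$ if some $\sigma$-step from $v$ to $v'$ drives $I$ from $q$ to $q'$. A state $(q,v)$ is accepting if some silent path from $v$ drives $I$ from $q$ to an accepting state.

This automaton accepts $L_M(I)$. Its transitions and accepting states are determined by reachability questions.

Finding a leak by the usual subset construction is expensive because the subsets can be large. We will keep only the states from which the rest of the leak is physically possible. Let $Z(y)$ be the set of vertices from which some path has signature $y$. Let $\operatorname{pre}_\sigma(Z)$ be the set of vertices with a $\sigma$-step into $Z$. Then $Z(\epsilon)=V$ and $Z(\sigma y)=\operatorname{pre}_\sigma(Z(y))$.

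**Definition 6 (Crowded word).** A word $y$ is *crowded* if there are $K+1$ distinct tight walks with a common signature that all end in $Z(y)$.

**Lemma 2.**

(a) If every persistent $M$-convoy has size at most $K$, then every crowded word is shorter than $|V|^{K+1}$.

(b) If every free $M$-convoy has size at most $K$, then there are words $u_1,\dots,u_r$ such that every crowded word lies in $u_1^*\cdots u_r^*$.

*Proof.* Form a labelled digraph $H$. Its nodes are the tuples $(p_0,\dots,p_K)$ of end vertices of $K+1$ distinct tight walks with a common signature. There is a $\sigma$-arc to $(p'_0,\dots,p'_K)$ if each $p_i$ has a $\sigma$-step to $p'_i$. The target tuple is again a node, because extended walks stay distinct. Every crowded word labels a path in $H$. The label of a closed path at a node is a refrain of the convoy, of size $K+1$, that defines the node.

In case (a), $H$ is therefore acyclic. It has at most $|V|^{K+1}$ nodes, which gives the bound.

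In case (b), the labels of closed paths at a node $h$ commute pairwise. Pairwise commuting nonempty words are powers of one primitive word [16], so all these labels lie in $u_h^*$ for some word $u_h$.

Let $N$ be the number of nodes. Split any path of $H$ by repeatedly cutting at its last visit to the current node. This gives at most $N$ closed paths, separated by single arcs. Let $U$ be the concatenation of all the languages $u_h^*$, followed by all the languages $\sigma^*$ for $\sigma\in\Sigma_M$. The label of the path lies in $U^N$, which has the required form. ∎

Now fix a conflation constraint $(I,J)$. Let $\mathcal A$ and $\mathcal B$ be the signature automata of $I$ and $J$, with initial states $a_0$ and $b_0$. For a set $R$ of states of $\mathcal B$, write $R|_Z=R\cap(Q_J\times Z)$. If $Z=\operatorname{pre}_\sigma(Z')$, only states of $Q_J\times Z$ have $\sigma$-transitions into $Q_J\times Z'$. Consequently

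$$\delta_{\mathcal B}(R|_Z,\sigma)|_{Z'}=\delta_{\mathcal B}(R,\sigma)|_{Z'}.\tag{1}$$

**Definition 7 (Search graph).** The nodes of $\Gamma$ are the triples $(a,X,Z)$ where $a$ is a state of $\mathcal A$, $Z\subseteq V$, $X\subseteq Q_J\times Z$ and $|X|\le K$. The *sources* are the nodes $(a_0,\{b_0\}|_Z,Z)$. There is a $\sigma$-arc from $(a,X,Z)$ to a node $(a',X',Z')$ if

$$a'\in\delta_{\mathcal A}(a,\sigma),\qquad Z=\operatorname{pre}_\sigma(Z'),\qquad X'=\delta_{\mathcal B}(X,\sigma)|_{Z'}.$$

A word $y$ *completes* $(a,X,Z)$ if $Z=Z(y)$, $\mathcal A$ accepts $y$ from $a$, and $\mathcal B$ accepts $y$ from no state of $X$.

The number of nodes of $\Gamma$ is at most

$$2^{|V|}\,|V|\,|Q_I|\,\bigl(|V||Q_J|+1\bigr)^K.\tag{2}$$

**Lemma 3.** If a path labelled $x$ leads from a source to a node completed by $y$, then $xy$ is a leak. Conversely, if there is a leak, then some node reachable from a source is completed by a word that is either empty or a letter followed by a crowded word.

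*Proof.* Suppose the path ends at $(a,X,Z)$. By (1) and induction, $a\in\delta_{\mathcal A}(a_0,x)$ and $X=\delta_{\mathcal B}(b_0,x)|_Z$. Every state from which $\mathcal B$ accepts $y$ lies in $Q_J\times Z(y)$. So $\mathcal A$ accepts $xy$ and $\mathcal B$ does not.

Conversely, let $z_1\cdots z_\ell$ be a leak, with accepting run $a_0,\dots,a_\ell$ in $\mathcal A$. Put

$$y_j=z_{j+1}\cdots z_\ell,\qquad Z_j=Z(y_j),\qquad X_j=\delta_{\mathcal B}(b_0,z_1\cdots z_j)|_{Z_j}.$$

Since $J$ is deterministic, distinct elements of $X_j$ arise from distinct tight walks with signature $z_1\cdots z_j$. These walks end in $Z(y_j)$. Hence $|X_j|\le K$ unless $y_j$ is crowded. Also $|X_0|\le1\le K$.

Let $t\in\{0,\dots,\ell\}$ be maximal such that none of $y_1,\dots,y_t$ is crowded. By (1), the triples $(a_j,X_j,Z_j)$ for $j\le t$ form a path in $\Gamma$ from a source. Its last node is completed by $y_t$. Either $t=\ell$ and $y_t$ is empty, or $y_t=z_{t+1}y_{t+1}$ with $y_{t+1}$ crowded. ∎

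## V. Complexity of MSSADDI in a fixed world

### A. Background and preliminaries

We use many-one reductions: first-order for L, logarithmic-space for NL, and polynomial-time for the larger classes. For first-order statements, the input is the relational structure given by its tables.

The following facts can be found in [21]. Reachability is L-complete in digraphs of out-degree one and NL-complete in digraphs of out-degree two. First-order properties are in AC⁰. The class NL is closed under complement, so an NL algorithm may use both positive and negative answers to reachability questions.

We need three more known results.

**Lemma 4 (Ambiguity [10]).** Consider an NFA without empty moves in which every state lies on an accepting run. The number of accepting runs per word is unbounded if and only if there are states $p\ne q$ and a word that labels runs from $p$ to $p$, from $p$ to $q$, and from $q$ to $q$. This is decidable in polynomial time.

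**Lemma 5 (DFA intersection).** Deciding whether given DFAs $T_1,\dots,T_m$ accept a common word is PSPACE-complete over a two-letter alphabet [17]. Over a one-letter alphabet it is NP-complete, and W[1]-hard with parameter $m$ (see [18] and [19, Theorem 4.1 and Lemma 4.5]).

**Lemma 6 (Functionality [20]).** It is decidable whether the relation computed by a finite transducer is a partial function.

### B. Membership

**Lemma 7.** For fixed $G$ and $k$, the problem MSSADDI$(G,k)$ is:

(a) in coNP if $\rho_k<\infty$;

(b) in NL if $\omega_k<\infty$;

(c) in L if $\omega_k<\infty$ and no vertex lies on two simple cycles;

(d) in AC⁰ if $G$ is acyclic.

*Proof.* There are constantly many selections. A discrimination constraint fails exactly when the product of two signature automata accepts some word, which is an NL question. For constant $K$, the graph $\Gamma$ has polynomial size by (2).

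(a) Take $K=\max(1,\rho_k)$. By Lemmas 2(b) and 3, a leak exists exactly when some reachable node of $\Gamma$ is completed by the empty word or by a word $y=\sigma u_1^{t_1}\cdots u_r^{t_r}$. The words $u_i$ depend only on $G$, $k$ and $M$.

Let $P(y)$ be the block-diagonal Boolean matrix whose three blocks are the transition relations of $y$ in $\mathcal A$, in $\mathcal B$, and along steps of $G$. Its dimension $d$ is polynomial in $n$. The map $P$ is a morphism, and $P(y)$ determines which nodes $y$ completes. There are only $2^{d^2}$ Boolean matrices of this dimension, so each $t_i$ may be taken below $2^{d^2}$.

We can guess the exponents in binary and compute $P(y)$ by repeated squaring. Thus the existence of a leak is in NP. A negative instance is certified by one violated constraint for each selection of size at most $k$.

(b) Take $K=\max(1,\omega_k)$. By Lemmas 2(a) and 3, it suffices to consider completing words of length at most $|V|^{K+1}$, a constant. A node of $\Gamma$ occupies $O(\log n)$ bits. Arcs and completion can be tested with reachability questions and their negations. So the existence of a leak is in NL, and so is its absence. We run these tests for every selection within the budget and every constraint.

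(c) Every strongly connected component is now a simple cycle or a single vertex without a loop. So every walk has the form

$$p_0c_1^{t_1}p_1\cdots c_r^{t_r}p_r,$$

where the paths $p_i$ and cycles $c_i$ come from a finite list of patterns that depends only on $G$. Walks of polynomial length can be enumerated in logarithmic space by storing the pattern and the exponents. In the same space we can run an itinerary on such a walk and compare the signatures of two such walks.

It remains to show that walks of polynomial length suffice. If $z\in L_M(I)$, a shortest accepted walk with signature $z$ has length below $(|z|+1)|Q_I||V|$. Otherwise it would repeat a triple consisting of a position in $z$, a state of $I$ and a vertex, and it could be shortened.

A failed discrimination constraint has a common signature of polynomial length, by the product construction. A failed conflation constraint has a leak of polynomial length: follow a shortest path in $\Gamma$ and append a completing word of constant length, as in (b). So discrimination can be tested by enumerating pairs of short walks. Conflation can be tested by enumerating the short walks of $I$ and, for each, the walks of $J$ up to the length bound above.

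(d) There are finitely many walks. Acceptance of a fixed walk is a first-order property of a transition table. Which pairs of walks share a signature under each $M$ is fixed in advance. The whole problem is therefore expressed by one first-order sentence. ∎

### C. Hardness

A reduction needs convoys that are both large and short. We first locate them.

**Definition 8 (Congested vertex).** A vertex $v$ is *$M$-congested* if, for every $m$, there are $m$ distinct walks that end at $v$ and have the same $M$-signature.

**Lemma 8.**

(a) Given $G$, $M$ and $v$, one can decide in polynomial time whether $v$ is $M$-congested.

(b) Fix $G$, $M$ and an $M$-congested vertex $v$ that lies on a closed path with nonempty signature. An $M$-convoy of size $m$, with all members ending at $v$, can be constructed in time polynomial in $m$.

*Proof.* Delete all vertices that cannot reach $v$.

Suppose a silent cycle $c$ remains. Then $v$ is congested, since $c$ can be traversed any number of times on the way to $v$. For (b), take a walk $w$ to the start of $c$, and a path $r$ from there to $v$ that contains a visible edge. The hypothesis of (b) provides such an $r$. The walks $wc^ir$ for $1\le i\le m$ have the same signature. The first visible edge after $w$ occurs at a different position in each of them, so none is a prefix of another.

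Now suppose no silent cycle remains. The number $N_\sigma(p,q)$ of $\sigma$-steps from $p$ to $q$ is finite. It is computable in polynomial time by counting paths in the acyclic graph of silent edges.

Define an NFA $\mathcal N$ with states $V\times\{1,2\}$, all accepting, and initial state $(v_0,1)$. Give it a $\sigma$-transition from $(p,i)$ to $(q,j)$ whenever $N_\sigma(p,q)\ge j$, and discard unreachable states. Interpreting this transition as the $j$-th $\sigma$-step from $p$ to $q$ maps distinct runs on a word to distinct tight walks with that signature.

In the other direction, choose $\gamma\ge1$ with $N_\sigma(p,q)\le\min(N_\sigma(p,q),2)^\gamma$ for all $\sigma,p,q$. The number of tight walks with signature $z$ is a sum, over sequences of vertices, of products of the numbers $N_\sigma(p,q)$. The number of runs on $z$ is the same sum with every factor capped at $2$. So the first number is at most the $\gamma$-th power of the second.

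Every walk to $v$ is a tight walk followed by one of finitely many silent paths. Conversely, among unboundedly many tight walks with a common signature, unboundedly many end at one vertex, and a fixed path extends them to $v$. Thus $v$ is congested if and only if $\mathcal N$ has unbounded ambiguity. Lemma 4 now proves (a).

For (b), Lemma 4 gives states $p\ne q$ and runs $a\colon p\to p$, $b\colon p\to q$ and $c\colon q\to q$ on one word. Let $w$ be a run from the initial state to $p$. The runs

$$wa^ibc^{m-i},\qquad 1\le i\le m,$$

read the same word. They are distinct: after $w$ and $i+1$ blocks, the $i$-th run is at $q$, while all later ones are at $p$. They give $m$ distinct tight walks of length $O(m)$ with a common signature and end vertex. Appending a fixed path to $v$ gives the convoy. ∎

**Lemma 9.**

(a) $\omega_k=\infty$ if and only if, for some $M$ with $|M|\le\min(k,1)$, an $M$-congested vertex lies on a closed path with nonempty signature.

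(b) $\rho_k=\infty$ if and only if, for some $M$ with $|M|\le\min(k,2)$, there are two closed paths at an $M$-congested vertex whose signatures do not commute.

Both conditions are decidable in polynomial time, given $G$ and $k$.

*Proof.* The conditions are sufficient by Lemma 8(b). For necessity, Lemma 1 gives arbitrarily large persistent or free convoys for selections of the stated size. There are finitely many selections and vertices. So for one $M$ and one $v$, arbitrarily many members of such a convoy end at $v$. This vertex is congested, and the refrains supply the closed paths.

There are $O(|S|^2)$ selections to test, and Lemma 8(a) finds their congested vertices. At each such vertex $v$, graph search finds a closed path with nonempty signature if one exists. Let $u$ be the primitive root of that signature. The signatures of closed paths at $v$ commute pairwise exactly when they all lie in $u^*$. This is the inclusion of an NFA language in a DFA language, both of polynomial size, and is decidable in polynomial time. ∎

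A hard selection is of no use to a reduction if a solver can pick an easier one. Discrimination constraints prevent this.

**Lemma 10.** From $G$ and $M$ one can compute a finite set $D_M$ of discrimination constraints with the following property. For every $k\ge|M|$ and every conflation constraint $(I,J)$, some selection of size at most $k$ satisfies $D_M$ and $(I,J)$ if and only if $M$ satisfies $(I,J)$.

*Proof.* For each $M'\subseteq S$, the relation

$$\{(\beta_{M'}(w),\beta_M(w)) : w\text{ is a walk}\}$$

is computed by a finite transducer with underlying graph $G$. Use Lemma 6 to test whether it is a partial function. If it is not, search for walks $w,w'$ with equal $M'$-signatures and different $M$-signatures. Add to $D_M$ the discrimination constraint between the itineraries $\{w\}$ and $\{w'\}$.

The selection $M$ satisfies $D_M$, which proves one direction. If $M'$ satisfies $D_M$, then its relation is a partial function, so walks with equal $M'$-signatures have equal $M$-signatures. Therefore, if $M'$ also satisfies $(I,J)$, so does $M$. ∎

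**Lemma 11.** Let $(w_0,\dots,w_m)$ be an $M$-convoy. Suppose that either it is persistent and $\Delta=\{0\}$, or it is free and $\Delta=\{0,1\}$. Given the convoy, closed paths witnessing its refrains, and DFAs $T_1,\dots,T_m$ over $\Delta$, one can construct in polynomial time disjoint itineraries $I,J$ such that $L_M(J)\subseteq L_M(I)$, and

$$L_M(I)\subseteq L_M(J)\iff \bigcap_{i=1}^m L(T_i)=\varnothing.$$

*Proof.* In the persistent case, let $x_0$ be a nonempty refrain, and let $c_{i,0}$ be its closed path at the end of $w_i$.

In the free case, let $x,y$ be noncommuting refrains, with closed paths $c_i,d_i$ at the end of $w_i$. Put

$$x_0=xy,\qquad x_1=yx,\qquad c_{i,0}=c_id_i,\qquad c_{i,1}=d_ic_i.$$

The words $x_0,x_1$ are distinct and of equal length, and so are the paths $c_{i,0},c_{i,1}$.

In both cases the morphism $h\colon\alpha\mapsto x_\alpha$ is injective on $\Delta^*$. The morphisms $h_i\colon\alpha\mapsto c_{i,\alpha}$ satisfy $\beta_M\circ h_i=h$. Let $I$ and $J$ accept, respectively,

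$$w_0\,h_0(\Delta^*)\qquad\text{and}\qquad\bigcup_{i=1}^m w_i\,h_i\bigl(\Delta^*\setminus L(T_i)\bigr).$$

These sets are disjoint because no member of the convoy is a prefix of another.

For the same reason, $J$ can be deterministic and of polynomial size. It follows the prefix tree of $w_1,\dots,w_m$ to a leaf, which determines $i$. It then reads blocks $c_{i,\alpha}$ and advances $T_i$ by $\alpha$ after each. It accepts at block boundaries when $T_i$ rejects. All other inputs lead to a rejecting sink. The construction of $I$ is the same with a single leaf, accepting at every block boundary.

If $z$ is the signature of the convoy, then

$$L_M(I)=z\,h(\Delta^*),\qquad L_M(J)=z\,h\Bigl(\Delta^*\setminus\bigcap_i L(T_i)\Bigr).$$

Both claims follow, since $h$ is injective. ∎

**Lemma 12.** For fixed $G$ and $k$, the problem MSSADDI$(G,k)$ is:

(a) PSPACE-hard if $\rho_k=\infty$;

(b) coNP-hard if $\omega_k=\infty$;

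(c) NL-hard if some vertex lies on two simple cycles;

(d) L-hard if $G$ has a cycle.

*Proof.* For (a) and (b), fix $M$ and a congested vertex as in Lemma 9. Given $m$ DFAs, binary in (a) and unary in (b), use Lemma 8(b) to construct a convoy of size $m+1$ that ends at this vertex. The convoy is free in (a) and persistent in (b).

Output the constraint $(I,J)$ of Lemma 11 together with the fixed set $D_M$. By Lemmas 10 and 11, the instance is positive exactly when the DFAs have no common word. Lemma 5 gives the claims.

For (c), let $w$ be a walk to a vertex on two simple cycles $c,d$, both read starting from that vertex. Neither cycle is a prefix of the other. Take a digraph of out-degree two with specified source and target. Let $I$ read $w$, start at the source, and then follow the first or second outgoing arc on reading $c$ or $d$, respectively. It accepts at the target.

Let $J$ accept nothing. Under every selection, including the empty one, $(I,J)$ holds exactly when the target is unreachable. For (d), use one cycle and a digraph of out-degree one. This reduction is first-order because $w$ and the cycle are fixed. Both L and NL are closed under complement. ∎

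### D. The classification

**Theorem 1.** For every world graph $G$ and every budget $k\ge0$, the complexity of MSSADDI$(G,k)$ is as follows.

| Condition | Complexity |
|---|---|
| $\rho_k=\infty$ | PSPACE-complete |
| $\rho_k<\infty$ and $\omega_k=\infty$ | coNP-complete |
| $\omega_k<\infty$, and some vertex lies on two simple cycles | NL-complete |
| $\omega_k<\infty$, and $G$ has a cycle but no vertex on two simple cycles | L-complete |
| $G$ is acyclic | in AC⁰ |

Exactly one row applies, and it can be found in polynomial time from $G$ and $k$. If the budget is part of the input, the same table holds with $\omega$ and $\rho$.

*Proof.* The rows are exclusive and exhaustive, because $\rho_k\le\omega_k$ and acyclic worlds have $\omega_k=0$. Membership in PSPACE is proved in [1]. The other bounds are Lemmas 7 and 12. Lemma 9 and the strongly connected components of $G$ identify the row.

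When the budget is an input, the algorithms of Lemma 7 still examine the selections one at a time. Hardness holds already for budget two, by Lemma 1. ∎

In particular, no fixed world gives an NP-complete problem unless NP = coNP, although the original problem of [2] is NP-complete.

## VI. Algorithm description

We now return the world and the budget to the input. Given $K\ge\max(1,\omega(G))$, perform the following for each selection $M$ within the budget.

1. Construct the signature automata.
2. Discard $M$ if the two automata of some discrimination constraint accept a common word.
3. For each conflation constraint, compute the nodes of $\Gamma$ reachable from a source. Discard $M$ if a word of length at most $|V|^{K+1}$ completes one of them.

Return a smallest surviving selection, or report that none exists.

The exponent of this algorithm is governed by $\omega$ rather than by the total ambiguity of the world. For example, attaching an acyclic region from which there is no return can create exponentially many walks with one signature. It leaves $\omega$ unchanged, since no member of a persistent convoy enters that region.

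The next theorem shows that, under the usual assumption, the algorithm covers every fixed-parameter tractable class of worlds that can be effectively listed.

**Theorem 2.** Let $\mathcal C$ be a recursively enumerable class of world graphs. Consider MSSADDI on instances with $G\in\mathcal C$, parameterized by $|G|$.

(a) If $K\ge1$ and $\omega(G)\le K$ for all $G\in\mathcal C$, the problem is solvable in time $g(|G|)\,n^{K+O(1)}$ for a computable function $g$.

(b) If $\omega$ has no finite bound on $\mathcal C$, the problem is coW[1]-hard, even with budget one and a single conflation constraint.

Hence, if FPT ≠ W[1], the problem is fixed-parameter tractable exactly when $\omega$ is bounded on $\mathcal C$.

*Proof.* (a) The algorithm is correct by Lemmas 2(a) and 3. The numbers of selections and of candidate completing words are bounded by computable functions of $|G|$. By (2), the search graph has at most $n^{K+1}$ nodes, up to such a factor. Up to another such factor, each node is processed in time $n^{O(1)}$, because $X'$ is determined by $X$, $\sigma$ and $Z'$.

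(b) Let $m$ unary DFAs be given. By Lemma 1, $\omega_1$ is unbounded on $\mathcal C$. So some $G\in\mathcal C$ has a persistent $\{s\}$-convoy of size $m+1$ for some sensor $s$.

Find one by dovetailing the enumeration of $\mathcal C$ with an enumeration of sensors, tuples of walks and tuples of closed paths. Then compute $D_{\{s\}}$. The time taken so far, and the sizes of all objects found, are bounded by a computable function of $m$.

Output $G$, budget one, $D_{\{s\}}$ and the constraint of Lemma 11. The instance is positive exactly when the DFAs have no common word. This is a parameterized reduction from the complement of the W[1]-hard problem in Lemma 5. ∎

The function $g$ cannot in general be polynomial unless P = NP. Indeed, acyclic worlds have $\omega=0$ and already encode Hitting Set. For each set, add an edge out of $v_0$ that triggers the sensors of its elements, and require that this edge be discriminated from the empty walk.

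## VII. Case studies

### A. The smallest worlds

Take one vertex and one sensor with two possible readings $\sigma,\tau$, and let $k\ge1$. All five rows of Theorem 1 occur.

| Readings of the loops | $\omega$ | $\rho$ | Complexity |
|---|---|---|---|
| no loops | 0 | 0 | in AC⁰ |
| $\sigma$ | 1 | 0 | L-complete |
| $\sigma,\tau$ | 1 | 1 | NL-complete |
| $\sigma,\sigma$ | ∞ | 0 | coNP-complete |
| $\sigma,\sigma,\tau$ | ∞ | ∞ | PSPACE-complete |

In the second and third worlds, the signature determines the walk when the sensor is on. In the last two, there are $2^j$ walks of length $j$ with signature $\sigma^j$.

No world with fewer than three edges falls in the PSPACE-complete row. Noncommuting refrains require a vertex on two simple cycles. With only two edges, these cycles must be loops at $v_0$ with different nonempty readings, and then every convoy has size one.

### B. Floor plans and grids

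A *floor plan* is a connected simple undirected graph of rooms and doors, with any start room. Each door gives two opposite edges. Each room $u$ has its own occupancy sensor, and moving from $u$ to $v$ produces the events $\{u^-,v^+\}$.

**Corollary 1.** For a fixed floor plan and a budget $k\ge2$, the problem is L-complete with two rooms, coNP-complete with three, and PSPACE-complete with four or more. For $k=1$ it is coNP-complete with three or more rooms.

*Proof.* With two rooms there is one simple cycle. Of any two walks, one is a prefix of the other, so $\omega\le1$.

With at least three rooms, take a door between $u$ and $v$ and select the sensor of a third room $s$. Crossing the door and returning is a silent cycle. The world is strongly connected, so every vertex is congested. A round trip to $s$ has a nonempty signature, so $\omega_1=\infty$.

Under any single sensor $s$, the readings alternate between $s^+$ and $s^-$. The closed paths at a given vertex then have commuting signatures, so $\rho_1=0$. This settles $k=1$.

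Suppose there are exactly three rooms and two sensors are on. Every edge is visible, and its reading identifies its destination. The signature thus determines the walk, and no vertex is congested. Lemma 9 gives $\rho<\infty$.

With at least four rooms, select two rooms $s,t$ other than $u,v$, where $s$ is at least as close to $u$ as $t$ is. The silent cycle again makes $u$ congested. A round trip from $u$ to $s$ along a shortest route avoids $t$ and has a nonempty signature. A round trip from $u$ to $t$ produces an event of $t$. Commuting nonempty words use the same letters, so these two signatures do not commute. Hence $\rho_2=\infty$. ∎

The argument for four or more rooms also allows parallel doors, so it covers the eight-region home in [1].

The experiments in [1] use rectangular grids with an occupancy sensor for each row and each column. For $k\ge2$, every such grid with at least two rows and three columns is PSPACE-complete. Select the sensors of columns 1 and 3. Vertical moves give silent cycles, and the two horizontal round trips from a cell of column 2 to its neighbors have noncommuting signatures.

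These statements concern arbitrary itineraries. They do not imply that the particular instances tested in [1] are hard.

### C. Fixed patterns of constraints

Finally, we fix the mixed graph $F$ underlying the designation and leave the world, the budget and the itineraries as inputs. For a vertex $x$ of $F$, let ${\uparrow}x$ be the set of vertices reachable from $x$ along arcs, including $x$. Call $x$ *void* if ${\uparrow}x$ contains both ends of an undirected edge. Let $F^\circ$ be obtained by deleting the void vertices and all arcs that are loops.

**Theorem 3.** MSSADDI on designations with underlying graph $F$ is:

(a) in NL if $F^\circ$ has no undirected edge;

(b) NP-complete if $F^\circ$ has an undirected edge but no arc;

(c) PSPACE-complete if $F^\circ$ has both, with hardness already in the three-loop world of Section VII-A.

*Proof.* In a satisfied designation, any signature at $x$ occurs throughout ${\uparrow}x$. So the itineraries at void vertices must accept no walk, which is an NL condition. Every predecessor of a void vertex is void. Once the condition holds, all constraints outside $F^\circ$ therefore hold automatically.

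(a) Removing sensors preserves conflation, so it suffices to try $M=\varnothing$. An arc $(I,J)$ then holds unless $I$ accepts a walk and $J$ accepts none. This can be tested in NL.

(b) Guess $M$ and check discrimination in polynomial time. For hardness, place an itinerary and its complement at the ends of an edge of $F^\circ$, and place empty itineraries elsewhere. This is the NP-complete problem of [2].

(c) Membership is from [1]. Let the loops $e,e',f$ have readings $\sigma,\sigma,\tau$, and let the budget be one. Given $m$ binary DFAs, apply Lemma 11 to the free convoy

$$w_i=e^i\,e'\,e^{m-i},\qquad 0\le i\le m.$$

This gives itineraries $I,J$ all of whose signatures begin with $\sigma$ when the sensor is on.

Choose an undirected edge $[p,q]$ and an arc $(u,u')$ of $F^\circ$. The itinerary at a vertex $x$ accepts the union of:

- the walk $f$, if $x\in{\uparrow}p$;
- the walk $ff$, if $x\in{\uparrow}q$;
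- the walks of $I$, if $x\in{\uparrow}u\setminus\{u'\}$;
- the walks of $J$, if $x=u'$.

These DFAs have polynomial size. The edge $[p,q]$ forces the sensor on.

The signature $\tau$ occurs only in ${\uparrow}p$, the signature $\tau\tau$ only in ${\uparrow}q$, and signatures beginning with $\sigma$ only in ${\uparrow}u$. None of these three sets contains both ends of an undirected edge, so all discrimination constraints hold.

Each of the three sets is closed under arcs. If $L_M(I)=L_M(J)$, all conflation constraints therefore hold. Otherwise $L_M(J)\subsetneq L_M(I)$ and the arc $(u,u')$ fails. So the instance is positive exactly when the DFAs have no common word. ∎

## VIII. Conclusion and Future Works

We have determined the complexity of sensor selection with privacy constraints in every fixed world. What makes a world PSPACE-complete is an unbounded number of indistinguishable walks that can go on to spell arbitrary binary strings. At most two sensors are needed to exhibit this, and four ordinary rooms are enough. Assuming FPT ≠ W[1], the invariant $\omega$ also determines which recursively enumerable classes of worlds are fixed-parameter tractable.

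The hardness proofs use itineraries of growing size, as they must when the world is fixed. It would be useful to know which restricted specification languages remain hard in a fixed floor plan. Other open questions are the best dependence on $|G|$ in Theorem 2, and the classification when the world and the pattern of constraints are fixed simultaneously.
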